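# METRIC SUBREGULARITY OF SUBGRADIENT FLOWS OF PIECEWISE LINEAR FUNCTIONS AND UNIFORM-IN-TIME ERROR BOUNDS FOR THE SUBGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous piecewise linear function on $\mathbb R^n$ with finitely many pieces, not necessarily convex or coercive. We prove a Hoffman-type error bound for the inclusion $\dot x\in-\partial f(x)$ on the whole half-line: a curve that satisfies it up to a sufficiently small spatial error $\delta$ stays forever within $O(\delta)$ of one exact trajectory. The bound holds for all $\delta$ if and only if a coercivity condition of Zheng–Ng type is satisfied. We also show that the exact trajectories are polygonal, with a uniformly bounded number of pieces. As applications, the subgradient method with a small constant step $\alpha$ follows an exact trajectory within $O(\alpha)$ for all time, and, when $f$ is bounded below, the method converges to a critical point for every vanishing nonsummable sequence of steps. The iterates are not assumed bounded, and a constraint given by a finite union of polyhedra is allowed.

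**Key words.** piecewise linearity, metric subregularity, differential inclusion, shadowing, subgradient method

**AMS subject classifications.** 90C26, 90C31, 49J53, 34A60

## 1. Introduction

An error bound guarantees that an approximate solution lies near an exact one. Hoffman [11] proved such a bound for linear inequalities, and Robinson [16] proved one, valid for small residuals, for multifunctions whose graphs are finite unions of polyhedra. For such a multifunction $F$ and finite unions of polyhedra $\Gamma$ and $E$ with $F^{-1}(E)\cap\Gamma\ne\emptyset$, Zheng and Ng [20] showed that

$$d(x,F^{-1}(E)\cap\Gamma)\le\tau\big(d(E,F(x))+d(x,\Gamma)\big)\tag{1.1}$$

holds whenever the residual on the right is small. They also showed that it holds for all $x$ exactly when the residual tends to infinity with the left-hand side. See [7, 10] for related results.

Such bounds are sought mainly for the analysis of algorithms. They do not apply directly, however, to the subgradient method

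$$x_{k+1}\in x_k-\alpha_k\partial f(x_k)\tag{1.2}$$

for a continuous piecewise linear function $f$ on the Euclidean space $X=\mathbb R^n$, where $\partial f$ is the Clarke subdifferential. Even for $f=|\cdot|$, the residual $d(0,\partial f(x_k))$ need not tend to zero. It is the sequence as a whole that is an approximate solution, namely of the inclusion

$$\dot x(t)\in-D(x(t))\quad\text{for almost all }t,\tag{1.3}$$

with $D=\partial f$. Here the unknown is a curve, the conditions are infinite in number, and the right-hand side is discontinuous. The aim of this paper is to prove that both conclusions of [20] nevertheless hold for (1.3).

To measure the error we use Goldstein's enlargement [9],

$$D_\delta(x):=\operatorname{conv}\bigcup_{\|z-x\|\le\delta}D(z).$$

By a curve we mean a locally absolutely continuous map from an interval to $X$.

**Definition 1.1.** *A curve $x$ is a $\delta$-trajectory if $\dot x(t)\in-D_\delta(x(t))$ for almost all $t$. A trajectory is a $0$-trajectory.*

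Let $\Gamma,E\subset X$ be nonempty finite unions of polyhedra. Let $\mathcal S$ be the set of trajectories $y:\mathbb R_+\to\Gamma$ with $y(0)\in E$. For a curve $x$ on $\mathbb R_+$, put

$$d(x,\mathcal S):=\inf_{y\in\mathcal S}\ \sup_{t\ge0}\|x(t)-y(t)\|,$$

$$\varrho(x):=\inf\Big\{\delta>0:\ x\text{ is a }\delta\text{-trajectory},\ \ \sup_{t\ge0}d(x(t),\Gamma)\le\delta,\ \ d(x(0),E)\le\delta\Big\},$$

where $\inf\emptyset=+\infty$.

**Definition 1.2.** *The inclusion (1.3) is locally metrically subregular for $(\Gamma,E)$ if there are $\tau,\kappa>0$ such that*

$$d(x,\mathcal S)\le\tau\varrho(x)\tag{1.4}$$

*for every curve $x$ on $\mathbb R_+$ with $\varrho(x)<\kappa$. It is globally metrically subregular if one can take $\kappa=+\infty$.*

As in [20], the word "locally" restricts only the residual. The curve may be unbounded, the horizon is infinite, and time is not reparametrized.

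We prove the following for every continuous piecewise linear $f$ with finitely many pieces.

* The inclusion (1.3) is locally metrically subregular (Theorem 3.2). It is globally so if and only if $\varrho(x)\to\infty$ as $d(x,\mathcal S)\to\infty$ (Theorem 3.3).
* Its trajectories have a uniformly bounded number of affine pieces, and its flow is a piecewise linear multifunction (Corollaries 3.1 and 3.2).
* If the steps in (1.2) are nonsummable and sufficiently small, all iterates lie within $O(\sup_k\alpha_k)$ of one trajectory, evaluated at the corresponding times (Theorem 4.1).
* If $f$ is bounded below, $\alpha_k\to0$, and $\sum\alpha_k=\infty$, then the iterates converge to a critical point. For $\alpha_k=c(k+1)^{-\gamma}$ with $c>0$ and $0<\gamma\le1$, the error is $O(\alpha_k)$ (Corollary 4.1).

The constants depend on the data, and we do not estimate their size. The examples in section 4 show that the order of approximation is optimal. They also show that the approximation fails for piecewise quadratic functions and for piecewise constant fields that are not gradients.

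The closest earlier result known to us is due to Sharifnassab, Tsitsiklis, and Golestani [18]. For a *convex* piecewise linear $f$, they bounded the effect of a perturbation on a trajectory, uniformly in time, by a multiple of the cumulative perturbation. They need no smallness condition. Their flow is nonexpansive, whereas without convexity trajectories branch and smallness is in general necessary (Example 3.1).

Error estimates for Euler's scheme such as [8] assume a one-sided Lipschitz condition, which forces a piecewise linear $f$ to be convex. For smooth flows on compact manifolds, the analogue of (1.4) is called Lipschitz shadowing and is equivalent to structural stability [15]. No nondegeneracy of that kind is needed here.

For much larger classes of functions, the differential inclusion method [2, 6] compares bounded sequences with trajectories on time windows of fixed length, without a rate, and yields criticality of cluster points. Lai and Song [14] proved convergence of bounded subgradient sequences of locally Lipschitz definable functions for steps of order $1/k$. Cai, Lai, and Li [5] gave conditions for boundedness with such steps. For piecewise linear functions bounded below, we need neither boundedness of the iterates nor any rate of decay of the steps.

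The main difficulty is that a $\delta$-trajectory may cross the kinks of $f$ arbitrarily often, so errors cannot be added crossing by crossing. We show that, up to an error $O(\delta)$, it consists of a *bounded* number of straight motions. The proof is an induction on the dimension, in the spirit of [3, 18]. It is driven by the approximate monotonicity of $f(x)/\|x\|$, a control function of the kind used by Kurdyka, Mostowski, and Parusiński [13] for analytic gradients. The resulting bound is reminiscent of Sinai's bound on the number of reflections of a billiard trajectory in a polyhedral angle [19]. Once it is available, only finitely many linear systems remain, and one can argue as in [16, 20].

Section 2 collects the facts about piecewise linear functions that we need. Section 3 contains the structure theorem and the subregularity theorems. Section 4 treats the subgradient method.

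## 2. Preliminaries

A polyhedron is the solution set of finitely many nonstrict linear inequalities. We denote the recession cone of a nonempty polyhedron $P$ by $P^\infty$ and the closed unit ball by $B_X$.

**Definition 2.1.** *A presentation on $X$ is a finite family $\mathcal F=\{(P_j,\ell_j)\}_{j=1}^m$ of nonempty polyhedra $P_j$ covering $X$ and affine functions $\ell_j=\langle g_j,\cdot\rangle+c_j$ such that $\ell_i=\ell_j$ on $P_i\cap P_j$. Its function $f$ and its field $D$ are defined by*

$$f=\ell_j\ \text{ on }P_j,\qquad D(x)=\operatorname{conv}\{g_j:\ x\in P_j\}.$$

*It is conic if all $P_j$ are cones and all $c_j$ vanish. It is cylindrical if there is a unit vector $e$ with $P_j+\mathbb Re=P_j$ for all $j$.*

Every continuous piecewise linear function has a presentation in which each $P_j$ has nonempty interior, and then $D=\partial f$. Pieces of lower dimension allow us to treat sums of subdifferentials and normal vectors to constraints as well. The resulting fields are examples of the conservative fields of [4].

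From now on, Definitions 1.1 and 1.2 refer to the field of an arbitrary presentation. Note that

$$D_\delta(x)=\operatorname{conv}\{g_j:\ d(x,P_j)\le\delta\}.\tag{2.1}$$

Put $L:=\max_j\|g_j\|$ and $\bar c:=\max_j|c_j|$. Then $f$ and all $\delta$-trajectories are $L$-Lipschitz, and $|f(x)|\le L\|x\|+\bar c$. Two presentations *agree* on a set $U$ if their fields coincide on $U$.

Part (i) of the next lemma is Hoffman's theorem [11]. Part (ii) follows from the Farkas lemma.

**Lemma 2.1.** *Let $A$ be a matrix and $Z_b:=\{z:Az\le b\}$.*

(i) *There is $H$, depending only on $A$, such that $d(z,Z_b)\le H\|(Az-b)_+\|_\infty$ for all $z$ whenever $Z_b\neq\emptyset$.*

(ii) *If $Z_b=\emptyset$, then $\inf_z\|(Az-b)_+\|_\infty>0$.*

We shall simplify a presentation in three ways.

**Lemma 2.2.** *Let $\mathcal F$ be a presentation.*

(i) *$\mathcal F^\infty:=\{(P_j^\infty,\langle g_j,\cdot\rangle)\}_{j=1}^m$ is a conic presentation.*

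(ii) *For each $z\in X$, $\mathcal F$ agrees on an open ball centered at $z$ with a translate of a conic presentation.*

(iii) *For each unit vector $e$, there are $R_e,\varepsilon_e>0$ such that $\mathcal F$ agrees with a cylindrical presentation on*

$$W_e:=\big\{x:\ \|x\|>R_e,\ \big\|x/\|x\|-e\big\|<\varepsilon_e\big\}.$$

*Proof.* (i) Given $u\in X$, some $P_j$ contains $ku$ for infinitely many $k\in\mathbb N$, and so $u\in P_j^\infty$. Now let $u\in P_i^\infty\cap P_j^\infty$, $x_i\in P_i$, and $x_j\in P_j$. Since $f$ is Lipschitz, $f(x_i+tu)-f(x_j+tu)$ is bounded for $t\ge0$. Hence $\langle g_i,u\rangle=\langle g_j,u\rangle$.

(ii) Keep the pieces that contain $z$, and in each of them keep only the inequalities active at $z$. This changes nothing in a small open ball $U$ about $z$. The new pieces are invariant under dilations about $z$, and for every $x$ we have $z+t(x-z)\in U$ for all small $t>0$. Thus they cover $X$. If two of them contain $x$, their affine functions coincide at all these points, and hence at $x$. Moving $z$ to the origin and subtracting $f(z)$ gives a conic presentation.

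(iii) Consider the inequalities $\langle w,x\rangle\le\beta$ that define the $P_j$. Choose $R_e,\varepsilon_e$ so that $\langle w,x\rangle-\beta$ has the sign of $\langle w,e\rangle$ on $W_e$ whenever $\langle w,e\rangle\ne0$. Discard each piece that has an inequality with $\langle w,e\rangle>0$. In the other pieces, keep only the inequalities with $\langle w,e\rangle=0$. This changes nothing in $W_e$. The new pieces are invariant under translation by $\mathbb Re$, and for every $x$ we have $x+te\in W_e$ for all large $t$. Covering and compatibility follow as in (ii). ∎

The *sum* of presentations $\{(P_i,\ell_i)\}$ and $\{(P'_j,\ell'_j)\}$ consists of the pairs $(P_i\cap P'_j,\ell_i+\ell'_j)$ with $P_i\cap P'_j\neq\emptyset$. Its function is $f+f'$ and its field is $\widetilde D=D+D'$.

**Lemma 2.3.** *There are $K',\kappa'>0$ such that $D_\delta(x)+D'_\delta(x)\subset\widetilde D_{K'\delta}(x)$ for all $x\in X$ and $0\le\delta\le\kappa'$.*

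*Proof.* By Lemma 2.1, we can choose $K',\kappa'$ with the following property. If $x$ is within $\delta\le\kappa'$ of both $P_i$ and $P'_j$, then $P_i\cap P'_j\neq\emptyset$ and $d(x,P_i\cap P'_j)\le K'\delta$. Now apply (2.1). ∎

For nonempty $J\subset\{1,\dots,m\}$, put $G_J:=\operatorname{conv}\{g_j:j\in J\}$ and $P_J:=\bigcap_{j\in J}P_j$. Let $\mathcal V$ be the finite set of vectors $v$ such that $-v$ is the element of least norm of some $G_J$. Put

$$\sigma:=\min\{\|v\|:\ v\in\mathcal V\setminus\{0\}\},$$

with $\sigma:=1$ if $\mathcal V=\{0\}$. A *straight trajectory* is an affine trajectory on a nondegenerate compact interval.

**Lemma 2.4.** (i) *Let $y$ be a straight trajectory with velocity $v$. Then $v\in\mathcal V$, and there is a constant $c$ with $|c|\le\bar c$ such that $f(y(t))=c-\langle v,y(t)\rangle$. In particular, for $s\le t$,*

$$f(y(s))-f(y(t))=(t-s)\|v\|^2\ge\sigma\|y(t)-y(s)\|.\tag{2.2}$$

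(ii) *The set $\{x:0\in D(x)\}$ is closed, and $f$ takes finitely many values on it.*

*Proof.* (i) Each set $\{t:y(t)\in P_j\}$ is a closed interval, possibly empty. Hence $J=\{j:y(t)\in P_j\}$ is constant on each open interval of a finite partition. On such an interval, $-v$ is a convex combination $\sum_{j\in J}\lambda_jg_j$, and so

$$f(y(t))=\sum_{j\in J}\lambda_j\ell_j(y(t))=\sum_{j\in J}\lambda_jc_j-\langle v,y(t)\rangle.$$

By continuity, the constant term is the same on all these intervals. Differentiating $\ell_j(y(t))=f(y(t))$ gives $\langle g_j,-v\rangle=\|v\|^2$ for $j\in J$. Therefore $-v$ is the element of least norm of $G_J$.

(ii) The set is the union of the $P_J$ with $0\in G_J$. If $0$ is the convex combination $\sum_{j\in J}\lambda_jg_j$, then $f=\sum_{j\in J}\lambda_jc_j$ on $P_J$. ∎

## 3. Metric subregularity for subgradient flows

We first describe the shape of approximate trajectories.

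**Definition 3.1.** *A curve $x$ on $[a,b]$ is $(N,\varepsilon)$-polygonal for $\mathcal F$ if there are $a=t_0<\dots<t_q=b$ with $q\le N$, and straight trajectories $y_i$ on $[t_{i-1},t_i]$, such that*

$$\|x(t)-y_i(t)\|\le\varepsilon\quad\forall t\in[t_{i-1},t_i],\ 1\le i\le q.$$

The $y_i$ need not join up. The property passes to subintervals, and the numbers $N$ add under concatenation. The following lemma is immediate from the definitions.

**Lemma 3.1.** *Let $\mathcal F$ and $\mathcal F'$ agree on $U$, let $\delta\le\varepsilon$, and suppose that $x(t)+\varepsilon B_X\subset U$ for all $t\in[a,b]$. Then $x$ is a $\delta$-trajectory (resp., is $(N,\varepsilon)$-polygonal) for $\mathcal F$ if and only if it is so for $\mathcal F'$.*

For $x\ne0$, put

$$\theta(x):=\frac{x}{\|x\|},\qquad h(x):=\frac{f(x)}{\|x\|}.$$

Then $|h(x)|\le M:=L+\bar c$ when $\|x\|\ge1$. The next lemma says that a change of position forces $f$ to decrease, and that a change of direction far from the origin forces $h$ to decrease.

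**Lemma 3.2.** *Let $x$ be $(N,\varepsilon)$-polygonal on $[a,b]$.*

(i) *One has*

$$f(x(a))-f(x(b))\ge\sigma\|x(b)-x(a)\|-2N(L+\sigma)\varepsilon.$$

(ii) *If $\varepsilon\le1$ and $\|x(t)\|\ge R\ge2$ on $[a,b]$, then*

$$h(x(a))-h(x(b))\ge\frac{\sigma}{2N}\|\theta(x(b))-\theta(x(a))\|^2-\frac{K_0N}{R},$$

*where $K_0:=8\sigma+2\bar c+2(L+M)$.*

*Proof.* Apply (2.2) to each $y_i$, replace its endpoints by those of $x$, and add. This gives (i).

For (ii), let $y_i$ have velocity $v$, initial point $p$, and final point $p'$. Both points have norm at least $R/2\ge1$. We have

$$\langle p'-p,\theta(p')-\theta(p)\rangle=\frac{\|p\|+\|p'\|}{2}\|\theta(p')-\theta(p)\|^2\ge\frac{\|p'-p\|}{2}\|\theta(p')-\theta(p)\|^2.$$

Either $p'=p$, or $v$ is a positive multiple of $p'-p$ with $\|v\|\ge\sigma$. Thus Lemma 2.4 gives

$$h(p)-h(p')=\langle v,\theta(p')-\theta(p)\rangle+\frac{c}{\|p\|}-\frac{c}{\|p'\|}\ge\frac\sigma2\|\theta(p')-\theta(p)\|^2-\frac{2\bar c}{R}.\tag{3.1}$$

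If $\|z\|\ge R$ and $\|z-z'\|\le1$, then

$$\|\theta(z)-\theta(z')\|\le\frac2R,\qquad|h(z)-h(z')|\le\frac{L+M}{R}.\tag{3.2}$$

Put $d_i:=\|\theta(x(t_i))-\theta(x(t_{i-1}))\|$. The numbers $d_i$ and $\|\theta(p')-\theta(p)\|$ lie in $[0,2]$ and differ by at most $4/R$. Their squares therefore differ by at most $16/R$. By (3.1) and (3.2),

$$h(x(t_{i-1}))-h(x(t_i))\ge\frac\sigma2d_i^2-\frac{K_0}{R}.$$

Adding these inequalities and using $\sum d_i^2\ge(\sum d_i)^2/N$ proves (ii). ∎

We can now prove the structure theorem on which the other results depend.

**Theorem 3.1.** *For every presentation there are $N\in\mathbb N$, $C\ge1$, and $\kappa>0$ such that, for $0<\delta\le\kappa$, every $\delta$-trajectory on a compact interval is $(N,C\delta)$-polygonal. For a conic presentation this holds for all $\delta>0$.*

*Proof.* We use induction on $n$. The case $n=0$ is trivial. Assume the theorem in dimension $n-1$.

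*Step 1: cylindrical presentations.* Suppose that $P_j+\mathbb Re=P_j$ for all $j$. By Lemma 2.2(i), $\gamma:=\langle g_j,e\rangle$ does not depend on $j$. Let $\pi$ be the orthogonal projection onto $e^\perp$. The pairs $(P_j\cap e^\perp,\ell_j|_{e^\perp})$ form a presentation on $e^\perp$. By (2.1), its field $D'$ satisfies

$$D_\delta(x)=D'_\delta(\pi x)+\gamma e\quad\forall x\in X,\ \delta\ge0.$$

Thus a $\delta$-trajectory has the form $x(t)=\pi x(t)+(\beta-\gamma t)e$, where $\pi x$ is a $\delta$-trajectory for $D'$. Apply the induction hypothesis to $\pi x$, and add $(\beta-\gamma t)e$ to the resulting straight trajectories. This proves the first assertion for cylindrical presentations.

*Step 2: motion far from the origin.* Let $\mathcal F$ be arbitrary. With the notation of Lemma 2.2(iii), cover the unit sphere by finitely many open balls with centers $e$ and radii $\varepsilon_e/3$. Let $\rho$ be the least of these radii. By Step 1, there are constants $N_1,C_1,\kappa_1$ valid for all the corresponding cylindrical presentations. We may assume that $C_1\kappa_1\le1$. Put $\eta:=\sigma\rho^2/(4N_1)$, and choose $R\ge2$ such that

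$$R>1+\max_eR_e,\qquad\frac2R\le\rho,\qquad\frac{K_0N_1}{R}\le\eta.$$

Let $0<\delta\le\kappa_1$, and let $x$ be a $\delta$-trajectory with $\|x(t)\|\ge R$ on $[a,b]$. Put $s_0:=a$. Let $s_{k+1}$ be the first time after $s_k$ at which $\|\theta(x(t))-\theta(x(s_k))\|=\rho$, and call $[s_k,s_{k+1}]$ complete. If there is no such time, put $s_{k+1}:=b$ and stop.

For each $k$, choose a center $e$ with $\|\theta(x(s_k))-e\|<\varepsilon_e/3$. By (3.2) and the choice of $R$,

$$x(t)+B_X\subset W_e\quad\forall t\in[s_k,s_{k+1}].$$

Lemma 3.1 shows that $x$ is $(N_1,C_1\delta)$-polygonal for $\mathcal F$ on this interval. By Lemma 3.2(ii), $h\circ x$ decreases by at least $2\eta-\eta=\eta$ across each complete interval. Since $|h\circ x|\le M$, there are at most $2M/\eta$ complete intervals. Consequently,

$$x\text{ is }(N_2,C_1\delta)\text{-polygonal on }[a,b],\qquad N_2:=N_1(\lfloor2M/\eta\rfloor+1).\tag{3.3}$$

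*Step 3: excursions are bounded.* Let $0<\delta\le\kappa_1$, and let $x$ be a $\delta$-trajectory on a compact interval with both endpoints in $RB_X$. Suppose that $\|x(t)\|>R$. Choose $s<t<s'$ such that $\|x(s)\|=\|x(s')\|=R$ and $\|x(\cdot)\|\ge R$ on $[s,s']$. By (3.3), Lemma 3.2(i) applies on $[s,t]$ and on $[t,s']$. Adding the two inequalities gives

$$\sigma\|x(t)-x(s)\|\le f(x(s))-f(x(s'))+4N_2(L+\sigma)\le2LR+4N_2(L+\sigma).$$

Hence $x$ stays in $R'B_X$, where $R':=R+(2LR+4N_2(L+\sigma))/\sigma$.

Now cut an arbitrary $\delta$-trajectory at its first and last visits to $RB_X$, if there are any. The outer parts are covered by (3.3), and the middle part stays in $R'B_X$. It remains to treat $\delta$-trajectories contained in $R'B_X$.

*Step 4: conic presentations.* Let $\mathcal F$ be conic and $\lambda>0$. The transformation $x\mapsto\lambda x(\cdot/\lambda)$ takes $\delta$-trajectories to $\lambda\delta$-trajectories, and $(N,\varepsilon)$-polygonal curves to $(N,\lambda\varepsilon)$-polygonal curves. We may therefore fix $\delta=\kappa_1$. It then suffices to find a constant $\varepsilon_0$ such that every $\kappa_1$-trajectory $x$ in $R'B_X$ is $(1,\varepsilon_0)$-polygonal.

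Note that $D(0)=\operatorname{conv}\{g_1,\dots,g_m\}$. If $0\in D(0)$, the constant curve $0$ is a trajectory, and we take $\varepsilon_0=R'$.

Otherwise, let $w\neq0$ be the element of least norm of $D(0)$. Then $\langle-\dot x,w\rangle\ge\|w\|^2$ almost everywhere, so the domain of $x$ has length at most $T_0:=2R'/\|w\|$. Some $P_j$ has nonempty interior and thus contains a straight trajectory with velocity $-g_j$. After scaling, we obtain a fixed straight trajectory $y^0$ on $[0,T_0]$. Comparing $x$ with a time translate of $y^0$, we may take $\varepsilon_0=R'+\max_t\|y^0(t)\|$. This proves the theorem for conic presentations.

*Step 5: general presentations.* For $z\in R'B_X$, let $r_z$ be the radius of the ball in Lemma 2.2(ii). Cover $R'B_X$ by finitely many open balls with centers $z$ and radii $r_z/3$, and let $\rho'$ be the least of these radii. By Step 4, there are constants $N_3,C_3$ valid for all the corresponding translated conic presentations. Choose $\kappa\in(0,\kappa_1]$ such that

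$$C_3\kappa\le\rho',\qquad2N_3(L+\sigma)C_3\kappa\le\sigma\rho'/2.$$

Let $0<\delta\le\kappa$, and let $x$ be a $\delta$-trajectory in $R'B_X$. Divide its domain as in Step 2, now cutting whenever $\|x(t)-x(s_k)\|$ reaches $\rho'$. On each resulting interval, the sets $x(t)+\rho'B_X$ lie in one of the open balls with center $z$ and radius $r_z$. By Lemma 3.1, $x$ is $(N_3,C_3\delta)$-polygonal there.

By Lemma 3.2(i), $f\circ x$ decreases by at least $\sigma\rho'/2$ across each complete interval. The oscillation of $f$ on $R'B_X$ is at most $2LR'$, so there are at most $4LR'/(\sigma\rho')$ complete intervals. Together with Step 3, this finishes the induction. ∎

**Corollary 3.1.** *With $N$ as in Theorem 3.1, every trajectory, on any interval, is piecewise affine with at most $N$ pieces.*

*Proof.* On a compact interval, a trajectory is $(N,C\delta)$-polygonal for every small $\delta>0$. Let $\delta\to0$ along a sequence for which the number of intervals and the velocities in $\mathcal V$ are fixed and the division points converge. The trajectory is affine between consecutive limit points. Thus it has at most $N-1$ breakpoints in the interior of each compact interval, and hence at most $N-1$ in all. ∎

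The straight pieces in Theorem 3.1 may be separated by gaps. We close all the gaps at once by solving a linear system.

**Theorem 3.2.** *Let $\mathcal F$ be a presentation, and let $\Gamma$ and $E$ be nonempty finite unions of polyhedra.*

(i) *There are $\tau,\kappa>0$ such that $d(x,\mathcal S)\le\tau\varrho(x)$ for every curve $x$ on $\mathbb R_+$ with $\varrho(x)<\kappa$.*

(ii) *If $\mathcal F$ is conic and $\Gamma,E$ are finite unions of polyhedral cones, one can take $\kappa=+\infty$.*

(iii) *For $E=\{p\}$, the constant $\tau$ can be chosen independently of $p$, with $\kappa$ depending on $p$.*

*Proof.* Write $\Gamma=\bigcup_{l=1}^{m'}Q_l$ and $E=\bigcup_rE_r$ with nonempty polyhedra. Describe all the polyhedra by inequalities with unit normals. Let $N,C$ be as in Theorem 3.1, and let $\delta>\varrho(x)$ be small enough for that theorem to apply.

Fix $T>0$, and take straight trajectories $y_i$ approximating $x$ on $[0,T]$ within $C\delta$. The sets

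$$\{t:\ y_i(t)\in P_j\},\qquad\{t:\ d(y_i(t),Q_l)\le(C+1)\delta\}$$

are closed intervals, and those of the second kind cover the domain of $y_i$. Cut at all their endpoints and relabel. We obtain $0=t_0<\dots<t_q=T$, with $q\le N(2m+2m'+1)$, and data $J_i,l_i,v_i$ such that on $[t_{i-1},t_i]$

$$\dot y_i=v_i\in\mathcal V\cap(-G_{J_i}),\qquad y_i(t)\in P_{J_i},\qquad d(y_i(t),Q_{l_i})\le(C+1)\delta.$$

Choose $r$ with $d(x(0),E_r)\le\delta$. Call $\big(r,(J_i,l_i,v_i)_{i=1}^q\big)$ the *type*. The possible types form a finite set that does not depend on $x$, $\delta$, or $T$.

To each type we associate the following linear system in the unknowns $s_0,\dots,s_q\in\mathbb R$ and $p_0,\dots,p_q\in X$:

$$\begin{gathered}s_0=0,\qquad p_0\in E_r,\\ s_{i-1}\le s_i,\qquad p_i-p_{i-1}=(s_i-s_{i-1})v_i,\qquad p_{i-1},p_i\in P_{J_i}\cap Q_{l_i}\qquad(1\le i\le q).\end{gathered}\tag{3.4}$$

The choice $s_i=t_i$, $p_i=x(t_i)$ violates each scalar constraint by at most $(2C+1)\delta$. By Lemma 2.1(ii) and the finiteness of the set of types, there is $\kappa>0$, no larger than the threshold in Theorem 3.1, such that the system at hand is solvable whenever $\delta<\kappa$. By Lemma 2.1(i), it then has a solution with

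$$|s_i-t_i|\le H\delta,\qquad\|p_i-x(t_i)\|\le H\delta\qquad(0\le i\le q),\tag{3.5}$$

where $H$ depends only on $C$ and on the coefficient matrices of the systems (3.4). Define

$$y^T(t):=p_0+\sum_{i=1}^q\big(\min\{t,s_i\}-\min\{t,s_{i-1}\}\big)v_i,\qquad0\le t\le s_q.\tag{3.6}$$

On $[s_{i-1},s_i]$ this curve has velocity $v_i$ and lies in the convex set $P_{J_i}\cap Q_{l_i}$, on which $D\supset G_{J_i}$. Hence $y^T$ is a trajectory in $\Gamma$ that starts in $E$.

Let $0\le t\le T-H\delta$, so that $t\le s_q$. Choose $i$ with $t\in[t_{i-1},t_i]$. By (3.5), there is $t'\in[s_{i-1},s_i]$ with $|t-t'|\le H\delta$. Since

$$y^T(t')=p_{i-1}+(t'-s_{i-1})v_i,\qquad y_i(t)=y_i(t_{i-1})+(t-t_{i-1})v_i,$$

we have $\|y^T(t')-y_i(t)\|\le(H+C+2LH)\delta$. As $y^T$ is $L$-Lipschitz, it follows that

$$\|x(t)-y^T(t)\|\le\tau\delta,\qquad\tau:=2C+H+3LH.$$

Now let $T\to\infty$ along a sequence for which the type is fixed, $p_0$ converges, and each $s_i$ converges in $[0,+\infty]$. By (3.6), $y^T$ converges pointwise to a curve $y$ on $\mathbb R_+$. Between the limits of $s_{i-1}$ and $s_i$, this curve has velocity $v_i$ and lies in $P_{J_i}\cap Q_{l_i}$. Thus $y\in\mathcal S$ and $\sup_t\|x(t)-y(t)\|\le\tau\delta$. Letting $\delta\downarrow\varrho(x)$ proves (i).

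In case (ii), Theorem 3.1 applies for all $\delta>0$. The systems (3.4) can be written with homogeneous constraints and so are always solvable. No restriction on $\delta$ is therefore needed.

In case (iii), $p$ enters only the right-hand sides of (3.4), so $H$ and $\tau$ do not depend on it. ∎

**Corollary 3.2.** *For $t\ge0$, let $\Phi(p,t)$ be the set of endpoints of trajectories on $[0,t]$ that start at $p$. Then the graph of $\Phi$ is a finite union of polyhedra.*

*Proof.* Take $\Gamma=E=X$. By Corollary 3.1 and the subdivision used above, each trajectory on $[0,t]$ with $t>0$ has the form (3.6) for a solution of one of the finitely many systems (3.4). Conversely, every solution gives a trajectory. The graph is therefore the union of $\{(p,0,p):p\in X\}$ and the images of the solution polyhedra under the linear map onto $(p_0,s_q,p_q)$. ∎

General piecewise constant fields behave very differently. Their reachability problem is undecidable already in dimension three [1].

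We turn to the global property. Put $\Gamma^\infty:=\bigcup_lQ_l^\infty$ and $E^\infty:=\bigcup_rE_r^\infty$. Let $\mathcal S^\infty$ and $\varrho^\infty$ be the solution set and the residual for $\mathcal F^\infty$ and $(\Gamma^\infty,E^\infty)$. Condition (b) below is the counterpart of the criterion in [20, Theorem 3.2].

**Theorem 3.3.** *Let $\mathcal F$ be a presentation, and let $\Gamma$ and $E$ be nonempty finite unions of polyhedra. The following are equivalent:*

(a) *The inclusion (1.3) is globally metrically subregular for $(\Gamma,E)$.*

(b) *$\varrho(x)\to\infty$ as $d(x,\mathcal S)\to\infty$; that is, $d(\cdot,\mathcal S)$ is bounded on $\{\varrho\le\delta\}$ for every $\delta>0$.*

(c) *$d(\cdot,\mathcal S)$ is bounded on $\mathcal S^\infty$.*

*Proof.* A nonempty polyhedron is the sum of a polytope and its recession cone. Hence there is $d_0$ such that each $P_j$, $Q_l$, and $E_r$ is within Hausdorff distance $d_0$ of its recession cone. By (2.1),

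$$\varrho\le\varrho^\infty+d_0,\qquad\varrho^\infty\le\varrho+d_0.\tag{3.7}$$

Clearly (a) implies (b). Since $\varrho\le d_0$ on $\mathcal S^\infty$, (b) implies (c).

Suppose that $d(\cdot,\mathcal S)\le d_1$ on $\mathcal S^\infty$. Let $\kappa$ be given by Theorem 3.2(i), and let $\tau^\infty$ be given by Theorem 3.2(ii) for the recession data. If $\kappa\le\varrho(x)<\infty$, then

$$d(x,\mathcal S)\le d(x,\mathcal S^\infty)+d_1\le\tau^\infty(\varrho(x)+d_0)+d_1\le\Big(\tau^\infty+\frac{\tau^\infty d_0+d_1}{\kappa}\Big)\varrho(x).$$

Theorem 3.2(i) covers the case $\varrho(x)<\kappa$. This proves (a). ∎

*Example* 3.1. These conditions can fail. Let $X=\Gamma=E=\mathbb R$, $f(x)=\min\{x,0\}+\max\{x-1,0\}$, and $D=\partial f$. For every $T>0$, the curve $x_T(t)=T-t$ has $\varrho(x_T)\le1/2$. No trajectory can cross $(0,1)$, so those starting at a positive point are bounded. All the others start at distance at least $T$ from $x_T(0)$. Hence $d(x_T,\mathcal S)\ge T$.

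## 4. The subgradient method

In this section we apply Theorem 3.2 to the minimization of $f$ over $\Gamma=\bigcup_lQ_l$. Let $\Pi_\Gamma(x)$ be the set of points of $\Gamma$ nearest to $x$. The regular normal cone at $x\in\Gamma$ is

$$\widehat N_\Gamma(x)=\bigcap_{l:\,x\in Q_l}N_{Q_l}(x).$$

The Clarke normal cone $N_\Gamma(x)$ is the closed convex hull of the limits of regular normals at points tending to $x$ (see [17, Chapter 6]). We call $p\in\Gamma$ *critical* if $0\in D(p)+N_\Gamma(p)$. For $\Gamma=X$ and $D=\partial f$, this means $0\in\partial f(p)$.

**Lemma 4.1.** *For every $\Lambda\ge0$, there is a presentation of the zero function whose field $D'$ satisfies*

$$\widehat N_\Gamma(x)\cap\Lambda B_X\subset D'(x)\subset N_\Gamma(x)\quad\forall x\in\Gamma.$$

*Proof.* Partition $X$ into the finitely many cells on which the affine functions defining the $Q_l$ have constant signs. Each $Q_l$ is a union of cells, and the closure of a cell is a polyhedron. On a cell $A\subset\Gamma$, the cone $\widehat N_\Gamma$ is a fixed polyhedral cone $\widehat N_A$. Each $w\in\widehat N_A$ is a combination of normals of constraints active on $A$. Hence $\langle w,\cdot\rangle$ has a constant value $\beta_{A,w}$ on $\operatorname{cl}A$.

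Take the pair $(X,0)$ together with all pairs $(\operatorname{cl}A,\langle w,\cdot\rangle-\beta_{A,w})$, where $A\subset\Gamma$ is a cell and $w$ is a vertex of $\widehat N_A\cap[-\Lambda,\Lambda]^n$. Each affine function vanishes on its piece, so this is a presentation of zero. The first inclusion follows by considering the cell of $x$. The second follows from the description of $N_\Gamma$ above. ∎

We allow inexact subgradients and noise. Consider

$$x_0\in\Gamma,\qquad x_{k+1}\in\Pi_\Gamma\big(x_k-\alpha_k(u_k+\xi_k)\big),\qquad u_k\in D_{\varepsilon_k}(x_k).\tag{4.1}$$

Throughout, $\alpha_k>0$, $\sum\alpha_k=\infty$, and $\varepsilon_k\ge0$. If $\Gamma\neq X$, we assume that $\|\xi_k\|\le B$ for a fixed $B$. If $\Gamma=X$, no such bound is assumed and we put $B:=0$. Define

$$t_k:=\sum_{j<k}\alpha_j,\qquad\Delta_k:=\sup_{l\ge k}\Big(\alpha_l+\varepsilon_l+\Big\|\sum_{j=k}^l\alpha_j\xi_j\Big\|\Big).$$

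For the method (1.2), $\Delta_k=\sup_{l\ge k}\alpha_l$.

**Theorem 4.1.** *There are $\tau,\kappa>0$ and $N\in\mathbb N$, depending only on $\mathcal F$, $\Gamma$, and $B$, with the following property. For every sequence (4.1) with $\Delta_0<\kappa$, there is a curve $y:\mathbb R_+\to\Gamma$ with at most $N$ affine pieces such that*

$$\dot y(t)\in-D(y(t))-N_\Gamma(y(t))\ \text{ a.e.},\qquad\sup_{k\ge0}\|x_k-y(t_k)\|\le\tau\Delta_0.\tag{4.2}$$

*Moreover, for each $x_0\in\Gamma$ there is $\kappa(x_0)>0$ such that one can require $y(0)=x_0$ whenever $\Delta_0<\kappa(x_0)$.*

*Proof.* Let $D'$ be given by Lemma 4.1 with $\Lambda=L+B$. Let $\widetilde{\mathcal F}$ be the sum of the two presentations. Its function is $f$ and its field is $\widetilde D=D+D'$.

Define $\nu_k$ by

$$x_{k+1}=x_k-\alpha_k(u_k+\xi_k+\nu_k).$$

The point $x_{k+1}$ is also the projection of $x_k-\alpha_k(u_k+\xi_k)$ onto each $Q_l$ that contains it. Hence $\nu_k\in\widehat N_\Gamma(x_{k+1})$. If $\Gamma=X$, then $\nu_k=0$. Otherwise $x_k\in\Gamma$ gives $\|\nu_k\|\le\|u_k+\xi_k\|\le\Lambda$. In both cases $\nu_k\in D'(x_{k+1})$.

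Let $z$ be the curve that is affine on each $[t_k,t_{k+1}]$ and satisfies $z(t_k)=x_k+\sum_{j<k}\alpha_j\xi_j$. Put $K:=2L+B+2$. On $(t_k,t_{k+1})$ we have $-\dot z=u_k+\nu_k$, and $z(t)$ is within $(K-1)\Delta_0$ of both $x_k$ and $x_{k+1}$. Therefore

$$-\dot z(t)\in D_{K\Delta_0}(z(t))+D'_{K\Delta_0}(z(t)),\qquad d(z(t),\Gamma)\le K\Delta_0,\qquad z(0)=x_0.$$

By Lemma 2.3, if $\Delta_0$ is small, the residual of $z$ for $\widetilde{\mathcal F}$ is at most a constant multiple of $\Delta_0$. This is true for $E=X$ and for $E=\{x_0\}$.

Apply Theorem 3.2(i) in the first case and Theorem 3.2(iii) in the second. We obtain a trajectory $y$ of $\widetilde{\mathcal F}$ in $\Gamma$ whose uniform distance from $z$ is at most a constant multiple of $\Delta_0$. It satisfies (4.2) because $D'\subset N_\Gamma$ on $\Gamma$ and $\|z(t_k)-x_k\|\le\Delta_0$. Corollary 3.1 bounds the number of its pieces. ∎

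Since $y$ has a last piece, the long-run behavior of the iterates can be read off from it.

**Theorem 4.2.** *Let $\{x_k\}$ satisfy (4.1), and let $\tau,\kappa$ be as in Theorem 4.1.*

(i) *If $f$ is bounded below on $\Gamma$ and $\Delta_0<\kappa$, there is a critical point $p$ such that $\|x_k-p\|\le\tau\Delta_0$ for all large $k$.*

(ii) *If $\Delta_k\to0$, there are $p,v\in X$ such that $x_k-t_kv\to p$ and $f(x_k)/t_k\to-\|v\|^2$.*

(iii) *If $\Delta_k\to0$ and $f$ is bounded below on $\Gamma$, then $x_k$ converges to a critical point $p$. Moreover, for all large $k$,*

$$\|x_l-p\|\le2\tau\Delta_k\quad\text{whenever }t_l\ge t_k+1.\tag{4.3}$$

*Proof.* We use the trajectories of $\widetilde{\mathcal F}$ constructed above, and $\sigma$ now refers to $\widetilde{\mathcal F}$. Put $Z:=\{x\in\Gamma:0\in\widetilde D(x)\}$. Every point of $Z$ is critical.

(i) On its last piece, $y(t)=p+tv$. By (2.2), $f\circ y$ decreases there at the rate $\|v\|^2$. Hence $v=0$ and $p\in Z$.

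(ii) For each large $k$, apply Theorem 4.1 to $\{x_l\}_{l\ge k}$. This gives a trajectory $y^k$ on $[t_k,\infty)$ such that

$$\|x_l-y^k(t_l)\|\le\tau\Delta_k\quad\forall l\ge k.\tag{4.4}$$

Write its last piece as $p^k+tv^k$. Then $x_l/t_l\to v^k$, so $v^k=v$ does not depend on $k$. Also,

$$\limsup_{l\to\infty}\|x_l-t_lv-p^k\|\le\tau\Delta_k.$$

Since $\Delta_k\to0$, the sequence $x_l-t_lv$ is Cauchy. Its limit $p$ satisfies

$$\|p-p^k\|\le\tau\Delta_k.\tag{4.5}$$

The assertion about $f(x_k)/t_k$ follows from (2.2), (4.4), and the Lipschitz continuity of $f$.

(iii) By (ii), $v=0$ and $x_k\to p$. Thus $p^k\in Z$, and $p\in Z$ because $Z$ is closed. By Lemma 2.4(ii), choose $\eta\in(0,\sigma^2)$ such that $f(p)$ is the only element of $f(Z)$ within $\eta$ of $f(p)$. Both $y^k(t_k)$ and $p^k$ tend to $p$, and $f\circ y^k$ is nonincreasing. Hence, for large $k$,

$$f(p)=f(p^k)\le f(y^k(t))\le f(p)+\eta\quad\forall t\ge t_k.$$

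On a constant piece, $y^k$ lies in $Z$, so $f\circ y^k=f(p)$ there. By (2.2), the curve cannot move afterwards. On the other pieces, $f\circ y^k$ decreases at a rate of at least $\sigma^2>\eta$. Therefore $y^k(t)=p^k$ for $t\ge t_k+1$, and (4.3) follows from (4.4) and (4.5). ∎

**Corollary 4.1.** *Let $f$ be continuous and piecewise linear on $X$, and bounded below on a nonempty finite union of polyhedra $\Gamma$. Let*

$$x_0\in\Gamma,\qquad x_{k+1}\in\Pi_\Gamma(x_k-\alpha_ku_k),\qquad u_k\in\partial f(x_k),$$

*where $\alpha_k>0$, $\alpha_k\to0$, and $\sum\alpha_k=\infty$. Then $x_k$ converges to a point $p$ with $0\in\partial f(p)+N_\Gamma(p)$. If $\alpha_k=c(k+1)^{-\gamma}$ with $c>0$ and $0<\gamma\le1$, then $\|x_k-p\|=O(\alpha_k)$.*

*Proof.* Convergence follows from Theorem 4.2(iii). For the rate, given a large $l$, let $k+1=\lfloor e^{-1/c}(l+1)\rfloor$. Then $t_l-t_k\ge c\ln\frac{l+1}{k+1}\ge1$ and $\Delta_k=\alpha_k=O(\alpha_l)$. Now use (4.3). ∎

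*Remark.* Several other methods have the form (4.1).

(a) *Stochastic subgradients.* Let the steps be deterministic with $\sum\alpha_k^2<\infty$, and let $\varepsilon_k\to0$. Let $\xi_k$ be martingale differences with $\sup_k\mathbb E\|\xi_k\|^2<\infty$, bounded by $B$ if $\Gamma\ne X$. Then $\sum\alpha_k\xi_k$ converges almost surely, and so $\Delta_k\to0$ almost surely.

(b) *Incremental methods.* Let $\Gamma=X$ and $f=\sum_if_i$, a finite sum of continuous piecewise linear functions. Consider one pass through the $f_i$, in any order, with a small step $\alpha_k$. By Lemma 2.3, it is one step of (4.1) with $D=\sum_i\partial f_i$, $\xi_k=0$, and $\varepsilon_k=O(\alpha_k)$.

(c) *Momentum.* Let $\Gamma=X$ and $x_{k+1}=x_k-\alpha u_k+\beta(x_k-x_{k-1})$, where $u_k\in D(x_k)$, $0\le\beta<1$, and $x_{-1}=x_0$. The points $x_k+\frac{\beta}{1-\beta}(x_k-x_{k-1})$ lie within $\varepsilon:=\beta L\alpha/(1-\beta)^2$ of $x_k$. They satisfy (4.1) with step $\alpha/(1-\beta)$, $\xi_k=0$, and $\varepsilon_k=\varepsilon$.

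The order in (4.2) cannot be improved. For $f=|\cdot|$, a constant step $\alpha$, and $x_0=\alpha/2$, the iterates are $\pm\alpha/2$, while every trajectory ends at $0$. The last two examples show that neither piecewise linearity nor the gradient structure can be dropped.

*Example* 4.1. Let $f(a,b)=a|b|$ on $\mathbb R^2$, a function with two quadratic pieces. Start at $(2,0)$ with any constant step $\alpha>0$. With the convention $\operatorname{sgn}0=1$, the iteration

$$a_{k+1}=a_k-\alpha|b_k|,\qquad b_{k+1}=b_k-\alpha a_k\operatorname{sgn}b_k$$

is an instance of (1.2). While $a_k\ge1$, we have $|b_k|+|b_{k+1}|\ge\alpha$, and hence $a_{k+2}\le a_k-\alpha^2$. Thus $a_k<1$ for some $k$.

Now consider a trajectory that starts within $1/4$ of $(2,0)$. As long as $a\ge1$, the quantity $|b|$ decreases at a rate of at least $1$ until it vanishes, and then it remains zero. Since $\dot a=-|b|$, we get $a(t)\ge7/4-1/32$ for all $t$. Every trajectory is therefore at uniform distance at least $1/4$ from the iterates, however small $\alpha$ is. A similar drift appears in the instability example of Josz and Lai [12].

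*Example* 4.2. Let $\mathcal R$ be the rotation of $\mathbb R^2$ by a right angle, and consider $\dot x\in\mathcal R\,\partial\|\cdot\|_1(x)$. By the chain rule for convex functions, $\|x\|_1$ is constant along solutions, so all solutions are bounded. Euler's scheme is

$$(a_{k+1},b_{k+1})=(a_k,b_k)+\alpha(-\operatorname{sgn}b_k,\operatorname{sgn}a_k).$$

Starting from $(\alpha/2,\alpha/2)$, both coordinates stay in $\alpha(\mathbb Z+\tfrac12)$. The norm $|a_k|+|b_k|$ never decreases, and it increases by at least $\alpha$ whenever the iterate changes quadrant. This happens infinitely often. Hence the iterates are unbounded, and no solution stays at a finite distance from them.
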